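# Recurrent ABBA Networks: The State Cost of Certified Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABBA transformation makes the hidden weights of a feedforward network with symmetric activations non-negative by doubling its width, and it supplies a Lipschitz certificate. We show that no constant factor suffices for recurrent networks if the certificate is to stay bounded, and we determine the true cost. The targets are linear recurrences with contraction factor $1-1/\tau$, $\tau\ge8$, to be approximated within $1/4$ on inputs bounded by $1$. The approximating network has signed first and last layers and a non-negative cell of any depth and width, with arbitrary nonexpansive componentwise activations. For a fixed certificate bound $\theta\ge2$, the least state dimension for $N$ resonators of frequency $\omega$ is of order $N\min\{q\ge1:\tau\operatorname{dist}(q\omega,\mathbb Z)\le q^2\}$. This is $N\tau^{1/3+o(1)}$ for almost every $\omega$. The worst case over all $N$-dimensional linear recurrences is of order $N\sqrt\tau$. If the same weights must serve $k$ generic frequencies, selected through the biases, the least dimension is $\tau^{1-\Theta(\theta/k)}$ for fixed $4\le\theta\le k$. If they must serve all frequencies, it is of order $\tau$ for fixed $\theta\ge4$.

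**Key words.** Recurrent Neural Networks, Non-negative Weights, Lipschitz, Positive Realization, Lower Bounds

**MSC codes.** 15B48, 68T07, 93C28, 60J10

## 1. Introduction.

Networks with non-negative weights are attractive because their sensitivity to perturbations can be bounded by multiplying their weight matrices [4]. Neacșu, Pesquet, Vasilescu, and Burileanu [12] showed that this constraint need not limit expressivity. When the activations are symmetric, a weight matrix $A=A^+-A^-$ can be replaced by

$$\begin{bmatrix}A^+&A^-\\A^-&A^+\end{bmatrix}$$

without changing the function computed, provided that the first and last layers remain signed. They derived Lipschitz bounds for these ABBA networks in the dense and convolutional cases, and proposed recurrent structures as a direction for further work.

Recurrence raises an immediate difficulty. Let $A$ be a planar rotation of angle $2\pi\omega$, multiplied by $r<1$. Its ABBA matrix has spectral radius $r(|\cos2\pi\omega|+|\sin2\pi\omega|)$, which typically exceeds $1$ when $r$ is close to $1$. The certificate is then infinite. One could hope to repair this with another transformation, a deep nonlinear cell, or some tolerance for error. We show that these remedies cannot restore a constant overhead at a bounded certificate.

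**Approach.** The paths counted by the certificate define a Markov chain on the state neurons. Differences between responses to two inputs are nearly submartingales along this chain, whatever the activations. If the network sustains an oscillation, the chain must visit many distinct states. If it can sustain several frequencies, the chain can only rarely return to a state.

**Contributions.** All results concern uniform error $1/4$ on inputs bounded by $1$, memory length $\tau=1/(1-r)\ge8$, and a fixed bound $\theta$ on the certificate.

- For $\theta\ge2$, we determine the least state dimension for any number of identical resonators, at every frequency, up to a factor depending only on $\theta$.
- For $\theta\ge2$, the worst-case overhead over all linear recurrences of spectral norm at most $r$ is of order $\sqrt\tau$.
- For $k$ generic selectable frequencies, we obtain a trade-off between certificate and dimension. The exponents of $\tau$ are $j/(j+2)$, with $j$ of order $k/\theta$ when $4\le\theta\le k$.
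- A gated recurrence with two real states and a freely selectable frequency requires $\Omega(\tau)$ states in a certified non-negative network. This is the cost of storing the whole input window.

**Outline.** Section 2 discusses earlier work. Section 3 defines the model and treats fixed recurrences, and Section 4 treats selectable frequencies. Section 5 concludes. The main proofs are in the appendices.

## 2. Related work.

**Non-negative neural networks.** Our certificate is the bound of [4, 12] applied to a network unrolled in time. The associated spectral radius condition is also a standard well-posedness condition for implicit networks [6].

**Positive linear systems.** Splitting a system into positive and negative parts is known in control as an internally positive representation [7]. Every stable rational filter is a difference of two stable positive filters, whose order depends on the poles [2, 11]. Our exact construction uses the classical invariant polygons of that literature.

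The closest lower bounds come from the description of the eigenvalues of stochastic matrices by Dmitriev and Dynkin [5] and Karpelevich [9]. See [10, 17] for modern treatments and [1] for applications to realization. These bounds concern a linear system with an exactly prescribed pole. They do not apply to a nonlinear network that matches a filter only within a constant error, since such a match does not determine its linearization.

**Cycles and areas.** Lemma B.1 combines a cycle decomposition with an isoperimetric inequality for polygons. We borrow this idea from Ohga, Ito, and Kolchinsky [13], who use it for correlations of stationary Markov processes. Here it is applied to function-valued submartingales along stopped paths.

**Recurrent models.** Damped rotations are the building blocks of linear recurrent units [14], and input-dependent transitions underlie selective models [8]. The work [15] separates real from complex diagonal linear recurrences. Our approximants need be neither diagonal nor linear.

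## 3. Non-negative recurrent networks.

### 3.1. Problem formulation.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Absolute values and inequalities between vectors are entrywise. We identify $\mathbb C^N$ with $\mathbb R^{2N}$, and set $\mathbb T=\mathbb R/\mathbb Z$, $e(\phi)=\exp(2\pi\imath\phi)$, and $\|\phi\|_{\mathbb T}=\operatorname{dist}(\phi,\mathbb Z)$. Throughout, $\tau\ge8$ and $r=1-1/\tau$.

**Model 3.1.** A *cell* $\mathcal C$ is a finite composition of layers. Each layer is an affine map with a non-negative matrix, followed by nonexpansive scalar activations. These may differ between neurons, may be the identity, and need not be monotone. A *non-negative recurrent network* with $M$ states is given by

$$(s_t,z_t)=\mathcal C(s_{t-1},Eu_t),\qquad y_t=Dz_t+y^\circ,\qquad t\in\mathbb Z, \tag{3.1}$$

where $s_t\in\mathbb R^M$, $y^\circ$ is a bias, and $E,D$ are signed matrices of any compatible sizes. Write the product of the weight matrices of $\mathcal C$ as $\left[\begin{smallmatrix}W&V\\U&G\end{smallmatrix}\right]$, with $W$ of size $M\times M$. We require that $W$ have spectral radius less than $1$. The *certificate* of the network is

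$$\|D\|\,\|H\|\,\|E\|,\qquad H=G+U(I-W)^{-1}V. \tag{3.2}$$

The increments of $\mathcal C$ are dominated entrywise by its weight product. Since $W^l\to0$, the contraction principle gives a unique bounded state sequence for each bounded input, and

$$|s_t-s_t'|\le\sum_{l\ge0}W^lV\,|E(u_{t-l}-u'_{t-l})|. \tag{3.3}$$

The increments of $z$ are therefore dominated by a convolution with a non-negative kernel of sum $H$. Such a convolution has $\ell_2$ operator norm $\|H\|$ [12, Lemma C.1]. Thus (3.2) is a Lipschitz constant for $\ell_2$ perturbations of the input sequence. Without recurrence and with ABBA weights, it is the bound of [12, Proposition 3.8].

Model 3.1 includes all non-negative ABBA cells with such activations. Our constructions use only the odd activations identity and $\tanh$. They can be given ABBA hidden weights by running two copies on $Eu$ and $-Eu$ with opposite biases, which doubles $M$ and preserves the certificate.

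For $A\in\mathbb C^{N\times N}$ with $\|A\|\le r$, let $T_A$ map a bounded input $u$ to the bounded solution of

$$y_t=Ay_{t-1}+(1-r)u_t. \tag{3.4}$$

This operator is $1$-Lipschitz for both the $\ell_2$ and the uniform norm in time. We write $T_{\omega,N}$ when $A=re(\omega)I_N$.

**Definition 3.2.** *A network approximates $T_A$ if its output satisfies $\sup_t\|y_t-(T_Au)_t\|\le1/4$ whenever $\sup_t\|u_t\|\le1$.*

### 3.2. State dimension of resonators.

The relevant quantity is

$$\kappa(\omega,\tau)=\min\{q\in\mathbb N\setminus\{0\}:\ \tau\|q\omega\|_{\mathbb T}\le q^2\}. \tag{3.5}$$

**Theorem 3.3.** *Let $\omega\in\mathbb T$, $N\ge1$, and $\theta\ge1$.*

*(i) Every network of Model 3.1 with certificate at most $\theta$ that approximates $T_{\omega,N}$ satisfies*

$$M\ge2^{-45}\theta^{-6}N\kappa(\omega,\tau).$$

*(ii) A linear network of Model 3.1 with certificate at most $2$ and $40N\kappa(\omega,\tau)$ states computes $T_{\omega,N}$ exactly.*

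The proof is given in Appendices A and B. Depth, nonlinearity, approximation, and mixing between channels can thus save only a factor polynomial in $\theta$.

**Proposition 3.4.** *For every $\omega$, $\kappa(\omega,\tau)\le2\sqrt\tau$, and $\kappa(\tau^{-1/2},\tau)>\sqrt\tau/2$. For almost every fixed $\omega$, $\kappa(\omega,\tau)=\tau^{1/3+o(1)}$ as $\tau\to\infty$.*

*Proof.* Every $q\ge\sqrt\tau$ is admissible in (3.5). If $\omega=\tau^{-1/2}$ and $q\le\sqrt\tau/2$, then $\tau\|q\omega\|_{\mathbb T}=q\sqrt\tau>q^2$.

By the Borel–Cantelli lemma, for almost every $\omega$ and every $\delta>0$ there is $c>0$ with $\|q\omega\|_{\mathbb T}\ge cq^{-1-\delta}$ for all $q\ge1$. Hence $\kappa^{3+\delta}\ge c\tau$. For each integer $Q\ge1$, Dirichlet's theorem gives $q\le Q$ with $\|q\omega\|_{\mathbb T}\le1/Q$. Then $q\ge(cQ)^{1/(1+\delta)}$, so $q$ is admissible once $Q(cQ)^{2/(1+\delta)}\ge\tau$. ∎

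In particular, at $\omega=\tau^{-1/2}$, keeping $M=O(N)$ forces a certificate of order at least $\tau^{1/12}$, although the target is $1$-Lipschitz.

### 3.3. Extension to arbitrary linear recurrences.

Identical resonators are the worst case up to constants, even among non-normal recurrences.

**Theorem 3.5.** *There are absolute constants $c,C>0$ such that the following holds. Every $T_A$ with $A\in\mathbb C^{N\times N}$ and $\|A\|\le r$ is approximated by a network of Model 3.1 with certificate at most $2$ and $M\le CN\sqrt\tau$. For some such $A$ and every $\theta\ge1$, all approximating networks with certificate at most $\theta$ have $M\ge c\theta^{-6}N\sqrt\tau$.*

The proof is given in Appendix C.

## 4. Selectable frequencies.

### 4.1. Link with gated recurrences.

Consider the recurrence

$$y_t=re(\omega_t)y_{t-1}+(1-r)u_t,\qquad y_t,u_t\in\mathbb C,\quad\omega_t\in\Omega\subset\mathbb T. \tag{4.1}$$

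It has two real states and is $1$-Lipschitz in $u$ for every gate sequence $(\omega_t)$.

**Definition 4.1.** *A network of Model 3.1 serves $\Omega$ if, for each $\omega\in\Omega$, some choice of its biases makes it approximate $T_{\omega,1}$. The weights and activations do not depend on $\omega$.*

Suppose that a network receives any encoding of $\omega_t$ as an additional input and approximates (4.1). Holding that input constant only changes the biases, and deleting its columns from $E$ cannot increase the certificate. The network therefore serves $\Omega$, and the lower bounds below apply to it.

### 4.2. Certificate vs. state dimension.

**Theorem 4.2.** *Let $k\ge1$. For almost every $(\omega_1,\dots,\omega_k)\in\mathbb T^k$, the following statements hold for $\Omega=\{\omega_1,\dots,\omega_k\}$ and every $\delta>0$.*

*(i) Let $\theta\ge1$ and $j=\lceil k/(16\theta)\rceil$. Every network serving $\Omega$ with certificate at most $\theta$ has*

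$$M\ge c\,\tau^{\frac j{j+2}-\delta}.$$

*(ii) For each $j\in\{1,\dots,k\}$, some network serving $\Omega$ has certificate at most $4\lceil k/j\rceil$ and*

$$M\le C\,\tau^{\frac j{j+2}+\delta}.$$

*The constants $c,C>0$ may depend on $\Omega,\theta,j,\delta$, but not on $\tau$.*

For fixed $4\le\theta\le k$, the optimal exponent thus lies between $1-32\theta/k$ and $1-2\theta/(11k)$. For the latter value, take $j=\lceil k/\lfloor\theta/4\rfloor\rceil$ in (ii). When $k>64$, lowering the certificate from $4k$ to $4$ necessarily costs a power of $\tau$.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for $\theta\ge1$, every network serving $\mathbb T$ with certificate at most $\theta$ has $M\ge c\theta^{-13}\tau$. Some network serving $\mathbb T$ has certificate at most $4$ and $M\le7\tau$.*

The lower bounds are proved in Appendix D and the constructions in Appendix E.

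**Limitations.** The constants and the powers of $\theta$ are not optimized, so the lower bounds describe growth with $\tau$ and give no useful numerical estimate for short memories. They depend on the certificate (3.2), and we do not know whether stability alone implies similar bounds. The constructions of this section are for a frequency held constant along the sequence. Those of Section 3 use wider first and last layers than [12, Definition 3.4].

## 5. Conclusions.

The factor two of the ABBA transformation does not extend to recurrent networks with a bounded certificate. It becomes $\tau^{1/3+o(1)}$ for a typical resonator, order $\sqrt\tau$ for the worst linear recurrence, and order $\tau$ when the frequency is freely selectable. The optimal dependence on $\theta$ remains open, as does the cost of an individual recurrence with many distinct eigenvalues.

## Appendix A. From networks to Markov chains.

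Integrals are over $\mathbb T$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb T)$.

**Definition A.1.** *Let $(X_t)_{t\ge0}$ be a finite Markov chain with transition matrix $P$. An $(\omega,a)$-profile is a family of functions $Z_i:\mathbb T\to[0,1]$, indexed by the states, with means $m(i)=\int Z_i$, such that:*

- *(P1) each $Z_i$ is $2\pi$-Lipschitz and vanishes somewhere;*
- *(P2) $Z_i(\phi)\le\sum_{i'}P_{ii'}Z_{i'}(\phi-\omega)+1/\tau$ for all $i$ and $\phi$;*
- *(P3) $\mathbb E\,m(X_0)\ge a$.*

By (P2), $m(X_t)+t/\tau$ is a submartingale. Integrating around a zero of $Z_i$ gives

$$\|Z_i-m(i)\|_2^2\ge2\int_0^{m(i)/2\pi}(m(i)-2\pi x)^2\,dx\ge\frac{m(i)^3}{10}. \tag{A.1}$$

Consider a network approximating $T_{\omega,N}$ with certificate at most $\theta$, where $\theta\ge1$. Rescaling the inputs and outputs of its cell, we may assume $\|E\|=\|D\|=1$. Put $B=(I-W)^{-1}V$. Since $0\le UB\le H$, we have $\|UB\|\le\theta$.

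For $\zeta\in\mathbb C^N$, define a vector $[E\zeta]$ by

$$[E\zeta]_b=\max_\phi|(E\,e(\phi)\zeta)_b|=\big((E\zeta)_b^2+(E\imath\zeta)_b^2\big)^{1/2},$$

and define $[D^\top\zeta]$ likewise. Both vectors have norm at most $\sqrt2\|\zeta\|$.

We use the test inputs

$$u^\zeta_t=\chi_t\,e(\omega t)\zeta,\qquad\chi_t=\max\{1-r^{-t},0\}.$$

They vanish for $t\ge0$, and $|\chi_t-\chi_{t-1}|\le1/\tau$. Let $s^\zeta$ be the resulting state sequence, and let $g(\zeta)=(s_0^\zeta-s_0^{-\zeta})/2$. The function $g$ is odd, and (3.3) gives

$$|g(\zeta)-g(\zeta')|\le B[E(\zeta-\zeta')]. \tag{A.2}$$

Fix a unit vector $\zeta$, and set $h=B[E\zeta]$ and $v=U^\top[D^\top\zeta]$. Then $Wh\le h$ and $v^\top h\le2\theta$. We can therefore define a chain on $\{i:h_i>0\}\cup\{\dagger\}$ by

$$\mathbb P(X_0=i)=\frac{v_ih_i}{2\theta},\qquad P_{ii'}=\frac{W_{ii'}h_{i'}}{h_i}, \tag{A.3}$$

sending all missing mass to the absorbing state $\dagger$. This chain depends neither on the biases nor on $\omega$.

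**Lemma A.2.** *The functions $Z_i(\phi)=|g_i(e(\phi)\zeta)|/h_i$ and $Z_\dagger=0$ form an $(\omega,a)$-profile for this chain, with $a=1/(16\theta)$.*

*Proof.* By (A.2), $Z_i$ takes values in $[0,1]$ and is $2\pi$-Lipschitz. It has a zero because $g_i$ is continuous and odd. This proves (P1).

Let $\xi=e(\phi)\zeta$. The delayed input $(u^\xi_{t-1})_t$ differs from $u^{e(-\omega)\xi}$ by $(\chi_{t-1}-\chi_t)e(\omega(t-1))\xi$. Time invariance and (3.3) yield

$$|s_{-1}^\xi-s_0^{e(-\omega)\xi}|\le h/\tau,$$

and likewise for $-\xi$. Since the input at time $0$ is zero,

$$|g(\xi)|\le\tfrac12W|s_{-1}^\xi-s_{-1}^{-\xi}|\le W|g(e(-\omega)\xi)|+h/\tau.$$

The coordinates of $g(e(-\omega)\xi)$ with $h_i=0$ vanish, so (P2) follows.

The target output at time $1$ is

$$(1-r)\sum_{l\ge1}r^l(1-r^{l-1})\,e(\omega)\xi=\frac{r^2}{1+r}\,e(\omega)\xi,$$

and $r^2/(1+r)\ge3/8$. As the input at time $1$ is zero,

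$$\tfrac18\le\big\langle e(\omega)\xi,\tfrac12(y_1^\xi-y_1^{-\xi})\big\rangle_{\mathbb R^{2N}}\le v^\top|g(\xi)|.$$

Integrating over $\phi$ and dividing by $2\theta$ proves (P3). ∎

## Appendix B. Proof of Theorem 3.3.

Write $\kappa=\kappa(\omega,\tau)$. Let $\sigma_l$ be the time at which the chain reaches its $l$-th distinct state. Thus $\sigma_1=0$, and $\sigma_l=\infty$ if there is no such time.

**Lemma B.1.** *Suppose that a chain has an $(\omega,a)$-profile with $a>0$, and let $R=\max\{1,\lfloor2^{-18}a^4\kappa\rfloor\}$. Then*

$$\mathbb E[m(X_{\sigma_l});\ \sigma_l<\infty]\ge a/2\qquad(1\le l\le R).$$

*Proof.* The case $R=1$ follows from (P3), so let $R\ge2$. Set $\beta=a/4$. It suffices to find an integer $0\le t\le\beta\tau$ with $\mathbb E[m(X_t);t<\sigma_R]\le\beta$. Indeed, optional stopping at $\min\{\sigma_l,t\}$ then gives

$$a\le\mathbb E[m(X_{\sigma_l});\sigma_l\le t]+2\beta.$$

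Suppose instead that

$$\mathbb E[m(X_t);t<\sigma_R]>\beta\qquad(0\le t\le\beta\tau). \tag{B.1}$$

We will deduce $\kappa\le600R/\beta^4$, which contradicts the choice of $R$.

*Step 1: slowing the rotation.* Let $Q=\lceil280R/\beta^3\rceil$. If $Q>\tau$, the claimed bound follows from $\kappa\le\tau$. Otherwise, Dirichlet's theorem gives $1\le q\le Q\le\tau$ and a real $\alpha\equiv q\omega\pmod1$ with $|\alpha|\le1/Q$. Reflecting $\phi$ and $\omega$ if necessary, assume $\alpha\ge0$. Define

$$f_n=Z_{X_{qn}},\qquad n_0=\lfloor\beta\tau/q\rfloor+1,\qquad\nu=\min\{n:\ n=n_0\text{ or }qn\ge\sigma_R\}.$$

Let $\mathbb E_n$ denote conditioning on the chain up to time $qn$, and put

$$\Delta_n=f_{n+1}(\cdot-\alpha)-f_n,\qquad d_n=\mathbb E_n\Delta_n+q/\tau.$$

Iterating (P2) shows that $d_n\ge0$. In particular, $\mathbb E_n\int f_n\Delta_n\ge-q/\tau$. We also have $n_0q/\tau\le2$ and

$$\|f_{n+1}\|_2^2-\|f_n\|_2^2=\|\Delta_n\|_2^2+2\int f_n\Delta_n.$$

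Telescoping the means and the squared norms up to the stopping time $\nu$ gives

$$\mathbb E\sum_{n<\nu}\int d_n\le3,\qquad\mathbb E\sum_{n<\nu}\|\Delta_n\|_2^2\le5. \tag{B.2}$$

*Step 2: the path sweeps a large area.* Let $\mathcal If$ be the mean-zero primitive of $f-\int f$, and let $\Lambda(f,\tilde f)=\int f\,\mathcal I\tilde f$. This bilinear form is antisymmetric, vanishes on constants, and satisfies $|\Lambda(f,\tilde f)|\le\|f\|_2\|\tilde f\|_2/(2\pi)$. For $f=Z_i$, we have $|\mathcal If|\le1/2$ and, by (A.1),

$$\frac d{dx}\Lambda(f,f(\cdot+x))=\|f-m(i)\|_2^2-\tfrac12\|f(\cdot+x)-f\|_2^2\ge\frac{m(i)^3}{10}-2\pi^2x^2.$$

Since $\mathbb E_nf_{n+1}=(f_n+d_n-q/\tau)(\cdot+\alpha)$, it follows that

$$\mathbb E_n\Lambda(f_n,f_{n+1})\ge\frac{\alpha\,m(X_{qn})^3}{10}-7\alpha^3-\frac12\int d_n.$$

Let $\mathcal A=\sum_{n<\nu}\Lambda(f_n,f_{n+1})$. By (B.1), Jensen's inequality, and (B.2),

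$$\mathbb E\mathcal A\ge n_0\alpha\Big(\frac{\beta^3}{10}-7\alpha^2\Big)-\frac32. \tag{B.3}$$

*Step 3: few states enclose little area.* The closed walk $X_0,X_q,\dots,X_{q\nu},X_0$ uses at most $R$ distinct states. Its edges therefore split into cycles of length at most $R$. Consider one cycle, with functions $F_1,\dots,F_l,F_{l+1}=F_1$ and perimeter $\ell=\sum_n\|F_{n+1}-F_n\|_2$. As $\|F_n-F_1\|_2\le\ell/2$,

$$\sum_n\Lambda(F_n,F_{n+1})=\sum_n\Lambda(F_n-F_1,F_{n+1}-F_n)\le\frac{\ell^2}{4\pi}\le\frac R{4\pi}\sum_n\|F_{n+1}-F_n\|_2^2.$$

The closing edge has length at most $1$, and $|\Lambda(f_\nu,f_0)|\le1/(2\pi)$. The other edges satisfy $\|f_{n+1}-f_n\|_2^2\le2\|\Delta_n\|_2^2+8\pi^2\alpha^2$. Summing over the cycles and using (B.2),

$$\mathbb E\mathcal A\le\frac1{2\pi}+\frac{11R}{4\pi}+2\pi R\alpha^2n_0. \tag{B.4}$$

*Step 4: conclusion.* We have $7\alpha^2+2\pi R\alpha\le14R/Q\le\beta^3/20$. Hence (B.3) and (B.4) imply $n_0\alpha\beta^3/20\le3R$, and so $\tau\alpha\le60qR/\beta^4$. Put $L=300R/\beta^4\ge q$ and $q'=q\lceil L/q\rceil\in[L,2L]$. Then

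$$\tau\|q'\omega\|_{\mathbb T}\le\tau\alpha q'/q\le Lq'\le q'^2.$$

Thus $\kappa\le2L$, as claimed. ∎

*Proof of Theorem 3.3(i).* Let $B_i$ be the $i$-th row of $B$. By (A.2), $g_i$ is $\sqrt2\|B_i\|$-Lipschitz. It has mean zero on the unit sphere of $\mathbb R^{2N}$. The Poincaré inequality on this sphere, whose constant is $1/(2N-1)$, bounds the mean of $g_i^2$ by $2\|B_i\|^2/N$. By rotation invariance, we can choose the unit vector $\zeta$ of Appendix A so that

$$\sum_{i:B_i\ne0}\|B_i\|^{-2}\int g_i(e(\phi)\zeta)^2\,d\phi\le2M/N. \tag{B.5}$$

Take $a=1/(16\theta)$ and $R$ as in Lemma B.1. Give a walk $i_0,\dots,i_t$ in $\{1,\dots,M\}$ the weight $v_{i_0}W_{i_0i_1}\cdots W_{i_{t-1}i_t}$. Let $\gamma_{i,l}$ be the total weight of the walks that have exactly $l$ distinct states and end at their first visit to $i$. Put $\gamma_i=\sum_{l\le R}\gamma_{i,l}$.

If $h_i>0$, then $h$ is positive along any such walk of positive weight, because $Wh\le h$. By (A.3),

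$$\mathbb P(\sigma_l<\infty,\ X_{\sigma_l}=i)=\gamma_{i,l}h_i/(2\theta).$$

Lemmas A.2 and B.1 therefore give

$$\sum_i\gamma_i\int|g_i(e(\phi)\zeta)|\,d\phi\ge R/16. \tag{B.6}$$

Let $\Gamma=B^\top v$, so that $\|\Gamma\|\le\sqrt2\theta$. The entry $\Gamma_b$ is the sum, over all walks, of their weight multiplied by $V_{i_tb}$. Cutting walks at their first visit to $i$ gives $\gamma_iB_{ib}\le\Gamma_b$. Cutting them on reaching their $l$-th distinct state gives $\sum_i\gamma_{i,l}B_{ib}\le\Gamma_b$. Consequently,

$$\sum_i\gamma_i^2\|B_i\|^2\le\sum_b\Gamma_b\sum_i\gamma_iB_{ib}\le R\|\Gamma\|^2\le2R\theta^2. \tag{B.7}$$

By the Cauchy–Schwarz inequality and (B.5)–(B.7), $R/16\le2\theta\sqrt{RM/N}$. Thus $M\ge2^{-10}\theta^{-2}RN$. Finally, $R\ge2^{-19}a^4\kappa=2^{-35}\theta^{-4}\kappa$. ∎

*Proof of Theorem 3.3(ii).* By taking direct sums, it suffices to treat $N=1$. Let $q=40\kappa$, so that $\|q\omega\|_{\mathbb T}\le q^2/(40\tau)$. Write $q\omega=p+x$ with $p\in\mathbb Z$ and $0\le x<1$. There are $\mu_0,\mu_1\ge0$ such that $e(\omega)=\mu_0e(p/q)+\mu_1e((p+1)/q)$. Projection on the bisector of these two roots of unity gives

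$$\mu_0+\mu_1-1=\frac{2\sin(\pi x/q)\sin(\pi(1-x)/q)}{\cos(\pi/q)}\le\frac{20\|q\omega\|_{\mathbb T}}{q^2}\le\frac1{2\tau}.$$

Define an isometry $E:\mathbb C\to\mathbb R^q$ by $(Eu)_i=\sqrt{2/q}\operatorname{Re}(e(i/q)u)$. Let $S$ be the cyclic shift $(Ss)_i=s_{i+1}$, and put $W=r(\mu_0S^p+\mu_1S^{p+1})$. Then $WEu=E(re(\omega)u)$ and $\|W\|\le1-1/(2\tau)$. The network

$$z_t=s_t=Ws_{t-1}+(1-r)Eu_t,\qquad y_t=E^\top z_t$$

computes $T_{\omega,1}$. Its certificate is $(1-r)\|(I-W)^{-1}\|\le2$. ∎

## Appendix C. Proof of Theorem 3.5.

The lower bound follows from Theorem 3.3 and Proposition 3.4.

For the upper bound, Sz.-Nagy's theorem [16] states that the non-negative powers of a contraction are compressions of the powers of a unitary operator. Compressing its spectral measure gives a positive semidefinite matrix-valued measure $\Pi$ on $\mathbb T$ such that

$$(A/r)^l=\int e(l\omega)\,d\Pi(\omega)\quad(l\ge0),\qquad\Big\|\int f\,d\Pi\Big\|\le\sup|f|.$$

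Partition $\mathbb T$ into $J=\lceil100\tau\rceil$ equal arcs centered at the points $n/J$, with masses $\Pi_n$. Replacing $(A/r)^l$ by $\sum_ne(ln/J)\Pi_n$ changes the output by at most

$$(1-r)\sum_lr^l\pi l/J\le\pi/100.$$

Let $\eta=10^{-4}$. Write $\Pi_n=\Pi_n'+\Pi_n''$, where $\Pi_n''$ is the spectral part with eigenvalues at most $\eta$. Put $C_l=\sum_ne(ln/J)\Pi_n''$. For a unit vector $x$, Parseval's identity gives

$$\sum_{l=0}^{J-1}\|C_l^*x\|^2=J\sum_n\|\Pi_n''x\|^2\le J\eta.$$

The sequence $(C_l)$ is $J$-periodic. By the Cauchy–Schwarz inequality, discarding it changes the output by at most

$$\sup_{\|x\|=1}\Big((1-r)\sum_{l\ge0}r^l\|C_l^*x\|^2\Big)^{1/2}\le\Big(\frac{J\eta}{\tau(1-r^J)}\Big)^{1/2}<0.11.$$

The total error is less than $1/4$.

Since $\sum_n\operatorname{tr}\Pi_n=N$, the matrices $\Pi_n'$ are together sums of at most $N/\eta$ terms $xx^*$. Let $K$ have these vectors $x^*$ as its rows. Then $K^*K\le I$. The remaining filter consists of $K$, a direct sum of at most $N/\eta$ scalar resonators, and $K^*$. Realize each resonator by Theorem 3.3(ii), with at most $80\sqrt\tau$ states, and absorb $K$ and $K^*$ into the signed layers. The certificate remains at most $2$. ∎

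## Appendix D. Lower bounds in Theorems 4.2 and 4.3.

**Lemma D.1.** *Suppose that a network with $M$ states and certificate at most $\theta$, where $\theta\ge1$, serves a nonempty finite set $\Omega$. Let $a=1/(16\theta)$, $0<\eta\le a/3$, and $p_0=(20/\eta^3)^{1/2}$. There exist a set $\Omega'\subset\Omega$ with $|\Omega'|>(a-3\eta)|\Omega|$, integers $p_\omega\in[1,p_0]$, and a random, possibly empty, list of positive integers $\lambda_1,\dots,\lambda_L$ such that*

$$\sum_l\lambda_l\le\tau,\qquad M\ge\frac{\eta^2\tau}{1+\mathbb EL},\qquad\mathbb E\sum_l\|p_\omega\lambda_l\omega\|_{\mathbb T}^2\le p_0^3\quad(\omega\in\Omega').$$

*Proof.* Take $\zeta=1$ in Appendix A. The single chain (A.3) has a profile $Z^\omega$, with means $m^\omega$, for every $\omega\in\Omega$. Let $\Omega_i=\{\omega:m^\omega(i)\ge\eta\}$, and call $i$ *active* if $|\Omega_i|>(a-3\eta)|\Omega|$. The state $\dagger$ is not active.

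Let $\bar m$ be the average of $m^\omega$ over $\Omega$. It is at most $a-2\eta$ on inactive states. For $t\le n=\lfloor\eta\tau\rfloor$, we have $\mathbb E\bar m(X_t)\ge a-\eta$, so $X_t$ is active with probability at least $\eta$. Some active state $i$ is therefore visited at least $\eta^2\tau/M$ times in expectation during $\{0,\dots,n\}$. Let $\Omega'=\Omega_i$, and let the $\lambda_l$ be the gaps between successive visits to $i$ in this interval. The first two inequalities follow.

Fix $\omega\in\Omega'$, and let $\widehat Z(p)$ be the Fourier coefficients of $Z_i^\omega$. By (P1) and (A.1),

$$\sum_pp^2|\widehat Z(p)|^2\le1,\qquad\sum_{p\ne0}|\widehat Z(p)|^2\ge2p_0^{-2}.$$

The terms with $|p|>p_0$ contribute at most $p_0^{-2}$ to the second sum. Hence $2|\widehat Z(p_\omega)|^2\ge p_0^{-3}$ for some integer $p_\omega\in[1,p_0]$.

By (P2), $Y_t=Z^\omega_{X_t}(\cdot-\omega t)+t/\tau$ is pointwise a non-negative submartingale, bounded by $2$ for $t\le n$. For stopping times $\sigma\le\sigma'\le n$, we thus have $\mathbb E\int Y_\sigma(Y_{\sigma'}-Y_\sigma)\ge0$, and so

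$$\mathbb E\|Y_{\sigma'}-Y_\sigma\|_2^2\le\mathbb E\|Y_{\sigma'}\|_2^2-\mathbb E\|Y_\sigma\|_2^2.$$

Apply this to the successive visit times of $i$, truncated at $n$. The expected sum of the squared increments is at most $4$. Across a gap $\lambda_l$, the Fourier coefficients of index $\pm p_\omega$ contribute

$$2|\widehat Z(p_\omega)|^2\,|e(p_\omega\lambda_l\omega)-1|^2\ge16p_0^{-3}\|p_\omega\lambda_l\omega\|_{\mathbb T}^2$$

to the squared increment. This proves the last inequality. ∎

*Proof of Theorem 4.2(i).* Take $\eta=(a-(j-1)/k)/3>0$ in Lemma D.1. Then $|\Omega'|\ge j$.

Fix a rational $s>2/j$, a set $J$ of $j$ indices, and positive integers $(p_n)_{n\in J}$. For an integer $\lambda\ge1$, the set of frequency vectors satisfying $\sum_{n\in J}\|p_n\lambda\omega_n\|_{\mathbb T}^2<\lambda^{-s}$ has measure at most $2^j\lambda^{-sj/2}$. These measures are summable. By the Borel–Cantelli lemma, for almost every frequency vector there is $c>0$ such that

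$$\sum_{n\in J}\|p_n\lambda\omega_n\|_{\mathbb T}^2\ge c\lambda^{-s}\qquad(\lambda\ge1).$$

There are countably many choices of $j,s,J,(p_n)$, so one null set covers them all. For fixed $\theta$ and $s$, only finitely many choices have all $p_n\le p_0$, and one constant $c$ covers these.

Lemma D.1 now gives $\mathbb E\sum_l\lambda_l^{-s}\le C$, with $C$ independent of $\tau$ and of the network. By convexity, $\sum_l\lambda_l^{-s}\ge L^{1+s}\tau^{-s}$. Jensen's inequality yields $\mathbb EL\le(C\tau^s)^{1/(1+s)}$, and hence $M\ge c'\tau^{1/(1+s)}$. Choose $s$ close enough to $2/j$. ∎

*Proof of the lower bound in Theorem 4.3.* Take $\eta=a/4$. Choose a prime $q>\max\{\tau,4p_0/\eta\}$, and apply Lemma D.1 to $\Omega=\{0,1/q,\dots,(q-1)/q\}$. Then $|\Omega'|>\eta q$.

For positive integers $p\le p_0$ and $\lambda\le\tau$, multiplication by $p\lambda$ permutes $\Omega$. Put $x=\eta/(8p_0)$. For fixed $\lambda$, the proportion of $\omega\in\Omega$ with $\|p\lambda\omega\|_{\mathbb T}<x$ for some $p\le p_0$ is at most $p_0(2x+1/q)\le\eta/2$. Therefore

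$$\frac1q\sum_{\omega\in\Omega'}\|p_\omega\lambda\omega\|_{\mathbb T}^2\ge\frac{\eta x^2}2=\frac{\eta^3}{128p_0^2}.$$

It follows that $\mathbb EL\le128p_0^5\eta^{-3}=O(\eta^{-21/2})$. Thus $M\ge c\eta^{25/2}\tau$ with $\eta=1/(64\theta)$, which implies the claim. ∎

## Appendix E. Constructions for Theorems 4.2 and 4.3.

*A delay line with feedback.* Let $\lambda$ be a random integer in $\{1,\dots,q\}$. Its law defines the deterministic filters

$$w_t=u_t+\sum_{l=1}^q\mathbb P(\lambda=l)r^lw_{t-l},\qquad\hat y_t=(1-r)\sum_{l=0}^{q-1}\mathbb P(\lambda>l)r^le(\omega l)w_{t-l}. \tag{E.1}$$

The recurrence for $w$ uses $2q$ real states. Its matrix is non-negative, is independent of $\omega$, and has spectral radius $r$.

Let $S_n$ be the sum of $n$ independent copies of $\lambda$, with $S_0=0$, and let $S(t)$ be the largest $S_n$ not exceeding $t$. The impulse response of $w$ is $r^t\,\mathbb P(S(t)=t)$. Conditioning on $S(t)$ shows that the impulse response of $\hat y$ is $(1-r)r^t\,\mathbb E\,e(\omega(t-S(t)))$. On inputs bounded by $1$, the error with respect to $T_{\omega,1}$ is therefore at most

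$$(1-r)\sum_{t\ge0}r^t\,\mathbb E|e(\omega S(t))-1|. \tag{E.2}$$

*Selection through the biases.* Each complex product $e(\omega l)w_{t-l}$ consists of four real products $\mu x$, with $|\mu|\le1$ and $|x|\le\tau$. Uniformly in $b,b'\in\mathbb R$,

$$\frac{\tanh(\epsilon x+b)-\tanh(\epsilon x+b')}\epsilon=\frac{\tanh b-\tanh b'}\epsilon+(\tanh'b-\tanh'b')\,x+O(\epsilon\tau^2).$$

The slope takes every value in $(-1,1)$, and the constant term can be removed through $y^\circ$. For small enough $\epsilon$, the biases can thus select $\hat y$ for any $\omega$ within error $1/8$. Taking $b=b'$ selects the zero output exactly.

We collect the positive and negative terms in separate outputs of the cell, so that $E=I_2$ and $D=[I_2,-I_2]$. Identity neurons carry signals across layers where needed. With $\omega=0$, the impulse response of $\hat y$ has sum $1$. Hence $H$ is the $4\times2$ matrix of ones, and the certificate is $\sqrt2\cdot\sqrt8=4$. Adding the outputs of $n$ such delay lines gives certificate $4n$.

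*All frequencies.* Take $\lambda=q=\lceil3\tau\rceil$ deterministically. Then $S(t)=0$ for $t<q$, so (E.2) is at most $2r^q<1/8$ for every $\omega$. Since $2q\le7\tau$, this completes the proof of Theorem 4.3.

*A group of $j$ frequencies.* We use the following transference theorem [3, Chapter V, Theorem XVII]. There is a constant $C_j$ with this property: if $\boldsymbol\omega\in\mathbb T^j$ satisfies $\|\mathbf n\cdot\boldsymbol\omega\|_{\mathbb T}\ge C_j/L$ for all integer vectors with $0<\|\mathbf n\|_\infty\le Y$, then $\{l\boldsymbol\omega:l\in\mathbb Z,\ |l|\le L\}$ is $C_j/Y$-dense in $\mathbb T^j$ for the sup norm.

By the Borel–Cantelli lemma, almost every $\boldsymbol\omega$ satisfies $\|\mathbf n\cdot\boldsymbol\omega\|_{\mathbb T}\ge c\|\mathbf n\|_\infty^{-j-\delta'}$ for all $\mathbf n\ne0$ and every $\delta'>0$, with $c>0$ depending on $\boldsymbol\omega$ and $\delta'$. Fix $0<s<1/j$. After translation by $2L\boldsymbol\omega$, the set $\{l\boldsymbol\omega:L\le l\le3L\}$ is thus $L^{-s}$-dense for all large integers $L$.

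Approximate each of the $2^j$ points $(\pm2L^{-s},\dots,\pm2L^{-s})$ by a member of this set. The real representatives so obtained lie one in each open orthant, so their convex hull contains $0$. There is therefore a random pair $(\lambda,\boldsymbol\xi)$ such that

$$L\le\lambda\le3L,\qquad\lambda\boldsymbol\omega\equiv\boldsymbol\xi\pmod{\mathbb Z^j},\qquad\mathbb E\boldsymbol\xi=0,\qquad\|\boldsymbol\xi\|_\infty\le3L^{-s}.$$

Use this $\lambda$ in (E.1), with $q=3L$. Let $\omega$ be a coordinate of $\boldsymbol\omega$, and let $\xi_n$ be the corresponding coordinate in the $n$-th independent copy of the pair. At most $t/L$ copies contribute to $S(t)$. Doob's maximal inequality gives

$$\mathbb E|e(\omega S(t))-1|\le2\pi\,\mathbb E\max_{n\le t/L}|\xi_1+\dots+\xi_n|\le12\pi L^{-s}\sqrt{t/L}.$$

Hence (E.2) is at most $12\pi L^{-s-1/2}\sqrt\tau$. This is below $1/8$ for some $L=O(\tau^{1/(1+2s)})$.

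Finally, cover the $k$ frequencies by $\lceil k/j\rceil$ groups of size $j$, and use one delay line per group. To select a frequency, choose it in one group and set the outputs of the other groups to zero. The certificate is $4\lceil k/j\rceil$, and $M=O(\tau^{1/(1+2s)})$. Taking $s$ close enough to $1/j$ proves Theorem 4.2(ii). ∎
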